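\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{kow}{The Kindler--O'Donnell--Witmer Theorem}
\newtheorem*{question}{Question}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Haus}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{The most informative partitions of Gaussian space,\\ for a Gaussian analogue of entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

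\begin{abstract}
Kindler, O'Donnell, and Witmer showed that halfspaces are the most informative two-valued functions of a given mean on Gaussian space, for every concave notion of entropy. For which entropies does this extend to $M\ge3$ values and all output distributions, with simplex partitions in place of halfspaces? Shannon entropy is not one of them. We show that among concave entropies that are smooth away from the boundary there is exactly one, up to scaling and affine terms: the maximal correlation of the output with a Gaussian vector. For this entropy we prove the sharp inequality for every $M$, every output distribution, and every correlation $\rho\in(0,1)$, and we determine the cases of equality. The inequality also holds for square-integrable vector-valued functions, where Brenier maps are extremal.

Letting $\rho\to1$ gives a short new proof of the Gaussian multi-bubble theorem of Milman and Neeman, and extends it to all surface tensions that are Euclidean distances. The main step is to show that the maximal correlation of a fixed distribution with $\mathrm N(0,K)$ is a concave function of~$K$.
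\end{abstract}

\section{The Most Informative Function problem for partitions}

Courtade and Kumar~\cite{CK14} asked which Boolean function of a random string reveals the most about a noisy copy of that string. In 2015, Kindler, O'Donnell, and Witmer~\cite{KOW15} answered the Gaussian version of the question at every fixed mean:

\begin{kow}
Let $\Psi:[0,1]\to\R$ be continuous and concave, and let $0\le\rho<1$. Among all $f:\R^n\to\{0,1\}$ with a given Gaussian mean, $\E[\Psi(U_\rho f)]$ is minimized by the indicator of a halfspace.
\end{kow}

Here is the notation. We write $\gamma$ for the standard Gaussian measure and also for its density. Throughout, $\by,\bz$ are independent standard Gaussian vectors in $\R^n$ and $\bx=\rho\by+\sqrt{1-\rho^2}\,\bz$. The noise operator is $U_\rho f(y)=\E[f(\bx)\mid\by=y]$. All functions are assumed measurable.

Now let $f$ take values in $[M]=\{1,\dots,M\}$, and let $p$ be the distribution of $f(\bx)$. By an \emph{entropy} we mean a continuous concave function $\Psi$ on the set of distributions on $[M]$. Put
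\[
\Psi(f(\bx)\mid\by)=\E_{\by}\bigl[\Psi(\text{law of $f(\bx)$ given $\by$})\bigr].
\]
The difference $\Psi(p)-\Psi(f(\bx)\mid\by)$ measures information. For Shannon entropy it is the mutual information $I(f(\bx);\by)$. So the \emph{most informative} functions with distribution $p$ are those that minimize $\Psi(f(\bx)\mid\by)$.

Halfspaces have a natural $M$-valued counterpart. Let $c_1,\dots,c_M$ be the vertices of a regular simplex in $\R^{M-1}$ with edge length $\sqrt2$. A \emph{simplex function} is one of the form
\begin{equation}\label{eq:simplex}
f(x)=\argmax_{i\in[M]}\ \la c_i,Cx+v\ra,\qquad C\in\R^{(M-1)\times n},\quad CC^\top=I,\quad v\in\R^{M-1}.
\end{equation}
When $n\ge M-1$, every $p$ with positive entries is the distribution of a simplex function.

\begin{question}
Let $M\ge3$. For which entropies are simplex functions most informative for every such $p$ and every $\rho$?
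\end{question}

We answer this for entropies that are $C^3$ away from the boundary.

\subsection{Prior work}

The Courtade--Kumar Conjecture was proved in 2026; see~\cite{CGJ+26,KT26,MB26,KS26}. Its direct extension to many output bits is false~\cite{CT14,MB26}. The Gaussian theorem above is a close relative of Borell's noise stability theorem~\cite{Bor85}.

Work on extending Borell's theorem to partitions has centered on $\Psi(p)=1-\sum_ip_i^2$, for which the most informative partitions are the most noise stable ones. The Standard Simplex Conjecture~\cite{IM12} predicted that simplex functions are optimal when $p$ is uniform. This holds for $M=3$ and small correlation~\cite{Hei14,HT21}, and Lu~\cite{Lu26} proved it for $M\ge4$ when the correlation is small in terms of $M$. In general it fails. Heilman, Mossel, and Neeman~\cite{HMN16} showed that simplex functions are not optimal for unequal measures. Lu~\cite{Lu26} showed that they are not optimal for equal measures either, at any fixed correlation in $(0,1)$, once $M$ is large. We know of no earlier entropy, other than the affine ones, for which the Question has a positive answer.

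More is known at the two extremes of the noise. As $\rho\to1$ one arrives at a perimeter problem. Milman and Neeman~\cite{MN22} proved that simplex functions uniquely minimize Gaussian perimeter for every $p$ when $M\le n+1$. Their proof rests on the regularity theory and second variation of minimal clusters. As $\rho\to0$ one arrives at problems about first moments and Gaussian maxima~\cite{KN09,GL26}. In that direction Mulgund~\cite{Mul26} recently proved the Weak Simplex and Simplex Mean Width Conjectures. None of these results is used in our proofs.

\section{An obstruction at high noise}\label{sec:obstruction}

One would first try Shannon entropy. In this section we show that it fails, and that only one candidate survives.

Shannon entropy in nats equals $\min_s\{\ln\sum_ie^{s_i}-\la s,p\ra\}$. Equivalently, it is the largest possible value of $\E[\bg_{\bl}]$, where $\bg_1,\dots,\bg_M$ are independent centered Gumbel variables and the index $\bl\sim p$ may be coupled to them in any way. We define the \emph{Gaussian entropy} by using Gaussians instead:
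\[
W(p)=\max\bigl\{\E[\bg_{\bl}]:\ \bg\sim\mathrm N(0,I_M),\ \bl\sim p\bigr\}.
\]
For $M=2$ this is $\sqrt2$ times the Gaussian isoperimetric function.

\begin{theorem}\label{thm:only}
Let $M\ge3$, and let $\Psi$ be an entropy that is $C^3$ on the set of distributions with positive entries. Suppose that for each such distribution $p$ there are arbitrarily small $\rho>0$ at which simplex functions are most informative among all $f:\R^{M-1}\to[M]$ with distribution $p$. Then $\Psi-\lambda W$ is affine for some constant $\lambda\ge0$.
\end{theorem}

Shannon entropy and $W$ both vanish at point masses. At $p=(t,1-t,0,\dots,0)$ with $t\to0$, they have orders $t\ln(1/t)$ and $t\sqrt{\ln(1/t)}$ respectively. Hence for each $M\ge3$ there is a $p$ at which simplex functions fail to maximize $I(f(\bx);\by)$ for all small $\rho>0$. The proof of Theorem~\ref{thm:only} is a first-variation argument in the spirit of~\cite{HMN16}. We begin with some facts that will be used throughout the paper.

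\paragraph{Maximal correlation.} For a square-integrable random vector $\bv$ in $\R^k$ and a positive semidefinite matrix $K$, let
\[
W_K(\bv)=\max\bigl\{\E\la\bg,\bv'\ra:\ \bg\sim\mathrm N(0,K),\ \bv'\text{ has the law of }\bv\bigr\},\qquad W=W_I.
\]
This functional goes back to Fernique~\cite{Fer76}. It is unchanged by translating $\bv$. Gluing couplings and applying Cauchy--Schwarz gives, for any matrix $B$ of the right size,
\begin{equation}\label{eq:basic}
W_K(B\bv)=W_{B^\top KB}(\bv),\qquad |W_K(\bv)-W_K(\bv')|\le\bigl(\tr K\cdot\E|\bv-\bv'|^2\bigr)^{1/2}.
\end{equation}
In particular $W_K(\bv)=W(K^{1/2}\bv)$ is continuous in $K$, and $W$ is invariant under isometric embeddings. Thus $W(p)=W(c_{\bl})$ for $\bl\sim p$.

We also use Brenier's theorem~\cite{Bre91}, \cite[Theorem~2.12]{Vil03}. From now on $\bg$ is a standard Gaussian vector. Every law on $\R^k$ with finite second moment is the law of $\nabla\varphi(\bg)$ for some convex $\varphi$. For any convex $\varphi$ with square-integrable gradient,
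\begin{equation}\label{eq:brenier}
W(\nabla\varphi(\bg))=\E\la\bg,\nabla\varphi(\bg)\ra.
\end{equation}

\paragraph{Simplices in coordinates.} Let $k=M-1$, and allow $c_1,\dots,c_M\in\R^k$ to be any affinely independent points. Write $\Delta$ for their convex hull and $c_{ij}=c_i-c_j$. We identify the label $i$ with $c_i$, and a distribution $p$ with its mean $m=\sum_ip_ic_i\in\Delta$. We write $W_K(m)$ for $W_K$ of the random vertex with mean $m$. By~\eqref{eq:basic} this is continuous on $\Delta$.

Let $h(x)=\max_i\la c_i,x\ra$ and $\varphi_v(x)=h(x+v)$. Then $\nabla\varphi_v$ is the function~\eqref{eq:simplex} with $C=I$. Its cells are convex polyhedra. By affine independence, any two of them meet in a facet $\Sigma_{ij}$, of Gaussian area $a_{ij}=\int_{\Sigma_{ij}}\gamma\,d\Haus^{k-1}>0$. The distributional Hessian of $\varphi_v$ is the matrix-valued measure
\begin{equation}\label{eq:hessian}
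S=\sum_{i<j}\frac{c_{ij}c_{ij}^\top}{|c_{ij}|}\,\Haus^{k-1}|_{\Sigma_{ij}}.
\end{equation}
In an expression such as $\int\la u,Su\ra\,d\gamma$, this measure is to be multiplied by the Gaussian density. Integration by parts gives
\begin{equation}\label{eq:L}
L:=\int S\,d\gamma=\sum_{i<j}a_{ij}\frac{c_{ij}c_{ij}^\top}{|c_{ij}|}=\E[\nabla\varphi_v(\bg)\bg^\top],
\end{equation}
and $L$ is positive definite. The next lemma is essentially in~\cite{MN22}, where it is stated for the isoperimetric profile of the regular simplex.

\begin{lemma}\label{lem:profile}
For each $m$ in the interior of $\Delta$ there is a unique $v$ with $\E[\nabla\varphi_v(\bg)]=m$. Let $L=L(m)$ be the corresponding matrix~\eqref{eq:L}. For all $K\succeq0$ and $u\in\R^k$,
\begin{equation}\label{eq:dual}
W_K(m)\le\E[h(K^{1/2}\bg+u)]-\la u,m\ra,
\end{equation}
with equality when $K=I$ and $u=v$. Moreover, $W$ is smooth in the interior of $\Delta$, and
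\[
W(m)=\tr L,\qquad D^2W(m)=-L^{-1}.
\]
\end{lemma}

\begin{proof}
To get~\eqref{eq:dual}, take expectations in $\la K^{1/2}\bg+u,c_{\bl}\ra\le h(K^{1/2}\bg+u)$.

The function $F(u)=\E[h(\bg+u)]$ is smooth, and its Hessian is the positive definite matrix~\eqref{eq:L}. Since $F\ge h$, the function $F(u)-\la u,m\ra$ tends to infinity with $|u|$. So it has a unique critical point $v$, characterized by $\E[\nabla\varphi_v(\bg)]=m$. The coupling $c_{\bl}=\nabla\varphi_v(\bg)$ gives equality in~\eqref{eq:dual}. Hence $W(m)=\E\la\bg,\nabla\varphi_v(\bg)\ra=\tr L$. It also follows that $-W$ is the Legendre transform of $F$, which gives the smoothness and the formula for $D^2W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:only}]
Fix $m$ in the interior of $\Delta$, and put $Q=-D^2\Psi(m)\succeq0$. Let $f:\R^k\to\{c_1,\dots,c_M\}$ have mean $m$, and let $Z=\E[f(\bx)\bx^\top]$. By the Hermite expansion, $(U_\rho f(\by)-m)/\rho\to Z\by$ in $L^2$ as $\rho\to0$. The second-order Taylor remainder of $\Psi(u)$ at $m$ is $o(|u-m|^2)$ near $m$, and is $O(|u-m|^2)$ on all of $\Delta$. Therefore
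\[
\E[\Psi(U_\rho f)]=\Psi(m)-\tfrac12\rho^2\tr(Z^\top QZ)+o(\rho^2).
\]
The simplex function $\nabla\varphi_v$ has $Z=L$, so the hypothesis gives $\tr(Z^\top QZ)\le\tr(LQL)$ for every $f$. The left side is convex in $Z$, so $\tr((Z-L)^\top QL)\le0$. In other words, with $B=QL$, the simplex function maximizes $\E\la f(\bx),B\bx\ra$ among functions with its distribution.

Take interior points $x,x'$ of cells $i,j$, and exchange the labels on small neighborhoods of equal measure. This shows that $\la c_{ij},B(x-x')\ra\ge0$. Letting $x,x'$ tend to arbitrary points of $\Sigma_{ij}$, we see that $B^\top c_{ij}$ is normal to $\Sigma_{ij}$. So every $c_{ij}$ is an eigenvector of $B^\top$. The vectors $c_{i1}$ form a basis and their differences are also eigenvectors, so $B$ is a scalar $\lambda(m)\ge0$.

Thus $D^2\Psi=\lambda\,D^2W$, where $\lambda$ is a $C^1$ function. Symmetry of third derivatives gives $\partial_r\lambda\cdot\partial_{ij}W=\partial_i\lambda\cdot\partial_{rj}W$. Multiply by the $(i,j)$ entry of $(D^2W)^{-1}$ and sum over $i,j$ to get $k\,\partial_r\lambda=\partial_r\lambda$. Since $k\ge2$, the function $\lambda$ is constant.
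\end{proof}

\section{The problem for Gaussian entropy}

Our main result is that the surviving candidate works.

\begin{theorem}\label{thm:main}
Let $M\ge2$, let $f:\R^n\to[M]$ have distribution $p$, and let $0\le\rho<1$. Then
\[
W(f(\bx)\mid\by)\ \ge\ \sqrt{1-\rho^2}\;W(p).
\]
If $\rho>0$ and all $p_i>0$, then equality holds if and only if $f$ agrees almost everywhere with a simplex function.
\end{theorem}

Together, Theorems~\ref{thm:only} and~\ref{thm:main} answer the Question for $C^3$ entropies. They do not decide whether simplex functions are optimal for Shannon entropy when $p$ is uniform, and we leave that open.

\paragraph{Vector-valued functions.} The proof in~\cite{KOW15} replaces $f$ by its monotone rearrangement. For vector-valued $f$, the corresponding rearrangement is the Brenier map $\nabla\varphi$ that has the same law. As before, $W(f(\bx)\mid\by)$ denotes the average of $W$ over the conditional laws.

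\begin{theorem}\label{thm:vector}
Let $f:\R^n\to\R^k$ be square-integrable with respect to $\gamma$. Then
\[
R_f(\rho)=\frac{W(f(\bx)\mid\by)}{\sqrt{1-\rho^2}}
\]
is nondecreasing on $[0,1)$. It is constant if $n=k$ and $f$ is the gradient of a convex function.
\end{theorem}

Since $R_f(0)=W(f(\bx))$ depends only on the law of $f(\bx)$, the Brenier map is most informative among all functions with that law, on Gaussian spaces of all dimensions.

\paragraph{Bubbles.} Let $A_1,\dots,A_M$ be a partition of $\R^n$ into sets of locally finite perimeter. Write $\mathrm{area}_{ij}=\int_{\partial^*A_i\cap\partial^*A_j}\gamma\,d\Haus^{n-1}$, where $\partial^*$ is the reduced boundary. Write $\|\cdot\|_*$ for the sum of the singular values of a matrix.

\begin{theorem}\label{thm:bubbles}
\begin{enumerate}
\item[(a)] Every Lipschitz $f:\R^n\to\R^k$ satisfies $\E\|\nabla f(\bx)\|_*\ge W(f(\bx))$.
\item[(b)] Let $b_1,\dots,b_M\in\R^k$, let $\gamma(A_i)=p_i>0$ for each $i$, and let $\bl\sim p$. Then
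\begin{equation}\label{eq:bubbles}
\sum_{i<j}|b_i-b_j|\cdot\mathrm{area}_{ij}\ \ge\ W(b_{\bl}).
\end{equation}
If the $b_i$ are distinct and $n\ge k$, equality is attained by the partition $\argmax_i\{\la b_i,x\ra+s_i\}$ for suitable constants $s_i$, where $\R^k$ is viewed as a subspace of $\R^n$.
\item[(c)] If $k=M-1$ and the $b_i$ are affinely independent, then up to null sets the only cases of equality in~\eqref{eq:bubbles} are the partitions~\eqref{eq:simplex} with $c_i=b_i$.
\end{enumerate}
\end{theorem}

When the $b_i$ form a regular simplex, (b) and (c) are the Milman--Neeman theorem. To our knowledge the extension to unequal surface tensions is new. For $M=3$ it covers all positive tensions that obey the triangle inequality. Tensions of the form $|b_i-b_j|$ also appear in the paired calibrations of Lawlor and Morgan~\cite{LM94}, which treat Euclidean problems with a prescribed boundary.

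\paragraph{The discrete cube.} As usual, a Gaussian inequality transfers to functions of small influence. For $f:\{\pm1\}^n\to[M]$, the influence of a coordinate is the probability that negating it changes $f$.

\begin{corollary}\label{cor:cube}
For every $M$, $\rho\in[0,1)$, and $\epsilon>0$ there is a $\tau>0$ with the following property. If $f:\{\pm1\}^n\to[M]$ has distribution $p$ and all influences at most $\tau$, and $\bx,\by$ are $\rho$-correlated uniform strings, then $W(f(\bx)\mid\by)\ge\sqrt{1-\rho^2}\,W(p)-\epsilon$.
\end{corollary}

The deduction is standard and appears in Appendix~\ref{app:cube}.

\section{Concavity in the covariance}

The results of the previous section all rest on the following theorem.

\begin{theorem}\label{thm:concave}
For every square-integrable random vector $\bv$, the function $K\mapsto W_K(\bv)$ is concave on the positive semidefinite cone. In the setting of Lemma~\ref{lem:profile},
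\begin{equation}\label{eq:tangent}
W_K(m)\le\tfrac12\tr\bigl((K+I)L\bigr)\qquad\text{for all }K\succeq0.
\end{equation}
\end{theorem}

The following consequence is not needed later, but it shows what the theorem says about Gaussian vectors.

\begin{corollary}
Let $\bg_1,\dots,\bg_r$ have laws $\mathrm N(0,K_1),\dots,\mathrm N(0,K_r)$ on $\R^k$ and an arbitrary joint distribution. Let $\lambda_j\ge0$ sum to $1$, and put $K=\sum_j\lambda_jK_j$. Then $\E[\varphi(\sum_j\lambda_j\bg_j)]\le\E[\varphi(K^{1/2}\bg)]$ for every convex $\varphi:\R^k\to\R$.
\end{corollary}

\begin{proof}
By monotone convergence we may take $\varphi(x)=\max_i\{\la b_i,x\ra+s_i\}$ with finitely many distinct $b_i$. Let $\bl$ be a maximizing index at $\sum_j\lambda_j\bg_j$. The left side is then at most
\[
\sum_j\lambda_jW_{K_j}(b_{\bl})+\E[s_{\bl}]\le W_K(b_{\bl})+\E[s_{\bl}]\le\E[\varphi(K^{1/2}\bg)].\qedhere
\]
\end{proof}

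To prove Theorem~\ref{thm:concave} we perturb the covariance and bound the second derivative. The partition can respond to the perturbation by moving mass along divergence-free vector fields, so we need to bound what it can gain in this way.

Let $\delta_i=x_i-\partial_i$ be the adjoint of $\partial_i$ in $L^2(\gamma)$. Call a vector field $\xi$ on $\R^k$ a \emph{circulation} if
\[
\xi_j=\sum_i\delta_i\Omega_{ij},\qquad\text{equivalently}\qquad\gamma\,\xi_j=-\sum_i\partial_i(\gamma\,\Omega_{ij}),
\]
for some smooth, compactly supported field $\Omega$ of antisymmetric matrices.

\begin{lemma}\label{lem:hormander}
Let $S$ be the Hessian~\eqref{eq:hessian}, let $A$ be a symmetric matrix, and let $\xi$ be a circulation. Then
\[
\Bigl(\int\la\xi,SAx\ra\,d\gamma\Bigr)^2\le\int\la\xi,S\xi\ra\,d\gamma\cdot\int\tr(ASA)\,d\gamma.
\]
\end{lemma}

This comes from H\"ormander's $L^2$ method, applied to $2$-forms with a smoothed version of $S$ as the metric. A full proof is in Appendix~\ref{app:hormander}. We use it in the following dual form.

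\begin{lemma}\label{lem:shift}
For every symmetric matrix $A$ there is a $w\in\R^k$ such that
\[
\int\la Ax+w,\,S(Ax+w)\ra\,d\gamma\le\int\tr(ASA)\,d\gamma.
\]
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the $L^2$ space on $\bigcup_{i<j}\Sigma_{ij}$ for the measure that equals $|c_{ij}|^{-1}\gamma\,d\Haus^{k-1}$ on $\Sigma_{ij}$. For a vector field $u$, let $[u]$ be the function equal to $\la c_{ij},u\ra$ on $\Sigma_{ij}$. Then $([u],[u'])_{\mathcal E}=\int\la u,Su'\ra\,d\gamma$. Let $V\subseteq\mathcal E$ be the closure of the subspace $\{[\xi]:\xi\text{ is a circulation}\}$.

We claim that every $\beta\in V^\perp$ equals $[w]$ for a constant vector $w$. Consider the locally finite vector-valued measure
\[
\nu=\sum_{i<j}\beta\,\frac{c_{ij}}{|c_{ij}|}\,\Haus^{k-1}|_{\Sigma_{ij}}.
\]
Orthogonality to $V$ says that $\sum_{r,s}\int\partial_r(\gamma\,\Omega_{rs})\,d\nu_s=0$ for every $\Omega$ as above. That is, $\partial_r\nu_s=\partial_s\nu_r$ as distributions. By the Poincar\'e lemma on $\R^k$, we have $\nu=\nabla\theta$ for a distribution $\theta$. Since $\nu$ is a measure, $\theta$ is a function of locally bounded variation.

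The gradient of $\theta$ vanishes inside each cell, and the cells are convex. So $\theta$ equals a constant $\theta_i$ on cell $i$. The unit normal $c_{ij}/|c_{ij}|$ points from cell $j$ into cell $i$, so comparing jumps gives $\beta=\theta_i-\theta_j$ on $\Sigma_{ij}$. By affine independence there is a $w$ with $\la c_{ij},w\ra=\theta_i-\theta_j$ for all $i,j$. This proves the claim.

By the claim, the orthogonal projection of $[Ax]$ onto $V$ has the form $\eta=[Ax+w]$. Lemma~\ref{lem:hormander} extends by continuity from circulations to all of $V$, and so
\[
\|\eta\|_{\mathcal E}^2=(\eta,[Ax])_{\mathcal E}\le\|\eta\|_{\mathcal E}\Bigl(\int\tr(ASA)\,d\gamma\Bigr)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
First work in the setting of Lemma~\ref{lem:profile}. Fix a symmetric $A$ and take $w$ from Lemma~\ref{lem:shift}. For small $t$, inequality~\eqref{eq:dual} with $u=v+tw$ gives
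\[
W_{I+2tA}(m)\le G(t):=\E\bigl[\varphi_v\bigl((I+2tA)^{1/2}\bg+tw\bigr)\bigr]-\la v+tw,m\ra,
\]
with equality at $t=0$. The function $G$ is smooth near $0$, because its derivatives can be made to fall on the Gaussian density. Since $(I+2tA)^{1/2}=I+tA-\frac12t^2A^2+O(t^3)$, we have
\begin{align*}
G'(0)&=\E\la A\bg+w,\nabla\varphi_v(\bg)\ra-\la w,m\ra=\tr(AL),\\
G''(0)&=\int\la Ax+w,S(Ax+w)\ra\,d\gamma-\E\la A^2\bg,\nabla\varphi_v(\bg)\ra.
\end{align*}
To justify these formulas, apply the chain rule to a mollification of $\varphi_v$ and pass to the limit. The last expectation equals $\int\tr(ASA)\,d\gamma$ by~\eqref{eq:L}. Hence $G''(0)\le0$, and
\begin{equation}\label{eq:local}
W_{I+2tA}(m)\le W(m)+t\tr(AL)+o(t^2).
\end{equation}

Now let $K_0$ be positive definite and $B$ symmetric. By~\eqref{eq:basic},
\[
W_{K_0+2tB}(c_{\bl})=W_{I+2tA}(K_0^{1/2}c_{\bl}),\qquad A=K_0^{-1/2}BK_0^{-1/2}.
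\]
The points $K_0^{1/2}c_i$ are again affinely independent, so~\eqref{eq:local} applies to them. Therefore the restriction $\omega$ of $K\mapsto W_K(m)$ to any segment in the open cone is continuous and satisfies
\[
\limsup_{t\to0}\ \frac{\omega(s+t)+\omega(s-t)-2\omega(s)}{t^2}\le0
\]
at every interior point $s$. Such a function is concave. Otherwise, after subtracting an affine function and a small positive multiple of $s^2$, it would have an interior minimum, and the displayed inequality would fail there. Concavity extends to the closed cone by continuity.

Concavity and~\eqref{eq:local} imply $W_{I+2A}(m)\le W(m)+\tr(AL)$ whenever $I+2A\succeq0$. Taking $A=(K-I)/2$ and using $W(m)=\tr L$ gives~\eqref{eq:tangent}.

Finally, every finitely supported $\bv$ is an affine image of a random vertex of a simplex, so concavity for such $\bv$ follows from the identity in~\eqref{eq:basic}. The general case follows from the inequality in~\eqref{eq:basic} by approximation.
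\end{proof}

\section{The Gaussian inequalities}

In this section we deduce Theorems~\ref{thm:main}, \ref{thm:vector}, and~\ref{thm:bubbles} from~\eqref{eq:tangent}.

\subsection{The proof idea}

Given $\by$, the vector $\bx$ is still Gaussian. The derivative of $W(f(\bx)\mid\by)$ in $\rho$ is the average of a quadratic form in the conditional first moments of $f$, and the matrix of this form is a multiple of $D^2W=-L^{-1}$. So we need a level-$1$ inequality in the norm given by $L^{-1}$. It will turn out to be the dual of~\eqref{eq:tangent}. No step loses anything for a simplex function, because conditioning on $\by$ turns it into another simplex function.

For two values, the use of the sharp level-$1$ inequality along the semigroup goes back to Bakry and Ledoux~\cite{BL96}, and it is the basis of Eldan's proof of Borell's theorem~\cite{Eld15}. The new ingredient for partitions is the next lemma.

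\subsection{A level-$1$ inequality at every fixed mean}

We keep the notation of Section~\ref{sec:obstruction}, with $c_1,\dots,c_M$ any affinely independent points of $\R^{M-1}$.

\begin{lemma}\label{lem:level}
Let $f:\R^n\to\Delta$ have mean $m$ in the interior of $\Delta$. Let $Z=\E[f(\bz)\bz^\top]$ and $L=L(m)$. Then
\[
\tr(Z^\top L^{-1}Z)\le W(m).
\]
\end{lemma}

\begin{proof}
Put $q=\tr(Z^\top L^{-1}Z)$, $C=L^{-1}Z$, and $K=CC^\top$. Then $\tr(KL)=q$. Round $f(\bz)$ to a random vertex $c_{\bl}$ with $\E[c_{\bl}\mid\bz]=f(\bz)$. This vertex has mean $m$, and $C\bz\sim\mathrm N(0,K)$. By~\eqref{eq:tangent},
\begin{equation}\label{eq:chain}
q=\E\la C\bz,c_{\bl}\ra\le W_K(m)\le\tfrac12\tr\bigl((K+I)L\bigr)=\tfrac12q+\tfrac12W(m).
\end{equation}
Hence $q\le W(m)$.
\end{proof}

For a regular simplex and uniform $p$, the matrix $L$ is a scalar. The lemma then says that simplex functions maximize the level-$1$ weight among partitions into equal parts. That case was known: it follows from~\cite{KN09} for $M=3$ and from~\cite{Lu26} for $M\ge4$.

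\subsection{Passing from level $1$ to all noise rates}

Let $f:\R^n\to\Delta$ have its mean in the interior of $\Delta$, and let $\rho<1$. Then $u=U_\rho f$ takes all its values in the interior. Define
\[
f_{\rho,y}(z)=f\bigl(\rho y+\sqrt{1-\rho^2}\,z\bigr),\qquad Z_{\rho,y}=\E[f_{\rho,y}(\bz)\bz^\top].
\]
The function $f_{\rho,y}$ has mean $u(y)$, so Lemma~\ref{lem:level} gives
\[
D(\rho,y):=W(u(y))-\tr\bigl(Z_{\rho,y}^\top L(u(y))^{-1}Z_{\rho,y}\bigr)\ \ge\ 0.
\]

\begin{lemma}\label{lem:flow}
Let $J(\rho)=\E[W(U_\rho f(\by))]$. For $0\le\rho_1<\rho_2<1$,
\[
\frac{J(\rho_2)}{\sqrt{1-\rho_2^2}}-\frac{J(\rho_1)}{\sqrt{1-\rho_1^2}}\ \ge\ \int_{\rho_1}^{\rho_2}\frac{\rho}{(1-\rho^2)^{3/2}}\,\E[D(\rho,\by)]\,d\rho\ \ge\ 0.
\]
\end{lemma}

\begin{proof}
Suppose first that $f$ takes values in a compact convex subset of the interior of $\Delta$. All derivatives of $W$ are bounded there, which justifies the following computation. We have the standard identities
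\[
\rho\,\partial_\rho u=\sum_j\delta_j\partial_ju,\qquad\nabla u(y)=\frac{\rho}{\sqrt{1-\rho^2}}\,Z_{\rho,y}.
\]
Integrating by parts and using $D^2W=-L^{-1}$, we get for $\rho>0$
\[
J'(\rho)=\frac1\rho\,\E\bigl[\tr\bigl(\nabla u^\top D^2W(u)\nabla u\bigr)\bigr]=-\frac{\rho}{1-\rho^2}\bigl(J(\rho)-\E[D(\rho,\by)]\bigr).
\]
So the derivative of $J(\rho)/\sqrt{1-\rho^2}$ is exactly the integrand in the statement.

For general $f$, apply this to $(1-\epsilon)f+\epsilon\,\E[f]$ and let $\epsilon\to0$. The left side converges because $W$ is continuous on $\Delta$. The nonnegative functions $D$ converge pointwise, so Fatou's lemma finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vector}]
Suppose $f$ takes $M\ge2$ affinely independent values, each with positive probability. Identify their affine span isometrically with $\R^{M-1}$. Then $W(f(\bx)\mid\by)=J(\rho)$, so Lemma~\ref{lem:flow} applies.

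By~\eqref{eq:basic}, for fixed $\rho$ and a fixed target space, $R_f(\rho)$ is continuous in $f\in L^2(\gamma)$. If $f$ takes finitely many values $b_1,\dots,b_M$, replace them by the affinely independent points $(b_i,\epsilon e_i)\in\R^k\times\R^M$ and let $\epsilon\to0$. Finitely valued functions are dense in $L^2(\gamma)$, so $R_f$ is nondecreasing for every $f$.

If $f$ is the gradient of a convex function, then so is each $f_{\rho,y}$. We also have $\E[\bz\mid\bx]=\sqrt{1-\rho^2}\,\bx$. Using~\eqref{eq:brenier} twice,
\[
W(f(\bx)\mid\by)=\E\la\bz,f(\bx)\ra=\sqrt{1-\rho^2}\,\E\la\bx,f(\bx)\ra=\sqrt{1-\rho^2}\,W(f(\bx)).\qedhere
\]
\end{proof}

\subsection{Passing from noise to perimeter}

\begin{proof}[Proof of Theorem~\ref{thm:bubbles}(a) and (b)]
Let $f$ be Lipschitz. Note that $1-\rho=o(\sqrt{1-\rho^2})$ as $\rho\to1$. By Rademacher's theorem and dominated convergence,
\[
\frac{f\bigl(\rho\by+\sqrt{1-\rho^2}\,\bz\bigr)-f(\by)}{\sqrt{1-\rho^2}}\ \longrightarrow\ \nabla f(\by)\,\bz\qquad\text{in }L^2.
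\]
For a fixed matrix $B$, the vector $B\bz$ has the law of $(BB^\top)^{1/2}\bg$, so $W(B\bz)=\|B\|_*$ by~\eqref{eq:brenier}. Since $W$ is translation invariant and positively homogeneous, \eqref{eq:basic} gives $R_f(\rho)\to\E\|\nabla f\|_*$. Theorem~\ref{thm:vector} now yields
\begin{equation}\label{eq:sandwich}
W(f(\bx))\le R_f(\rho)\le\E\|\nabla f\|_*\qquad\text{for all }\rho\in[0,1).
\end{equation}
This proves (a).

For (b), let $f=\sum_ib_i\mathbf 1_{A_i}$. Let $P$ be the left side of~\eqref{eq:bubbles}, which we may assume is finite. The distributional derivative of $f$ is
\[
Df=\sum_{i<j}(b_i-b_j)\,\mathrm n_{ij}^\top\ \Haus^{n-1}|_{\partial^*A_i\cap\partial^*A_j},
\]
where $\mathrm n_{ij}$ is the inner unit normal of $A_i$; see~\cite[Section~4.4]{AFP00}. The matrix $(b_i-b_j)\mathrm n_{ij}^\top$ has rank at most one, so $P=\int\gamma\,d\|Df\|_*$.

For $0<r<1$, let $\kappa_r(y,\cdot)$ be the density of $\mathrm N(ry,(1-r^2)I)$. The function $U_rf$ is Lipschitz, and $\nabla U_rf(y)=r\int\kappa_r(y,x)\,Df(dx)$. Since $\int\kappa_r(y,x)\,d\gamma(y)=\gamma(x)$, the triangle inequality gives $\E\|\nabla U_rf\|_*\le P$. Apply~\eqref{eq:sandwich} to $U_rf$ and let $r\to1$. As $U_rf\to f$ in $L^2$, we obtain
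\begin{equation}\label{eq:sandwich2}
W(b_{\bl})\le R_f(\rho)\le P\qquad\text{for all }\rho\in[0,1).
\end{equation}

It remains to show that the bound is attained when the $b_i$ are distinct. We may take $n=k$, since unused coordinates change nothing. Let $\varphi(x)=\max_i\{\la b_i,x\ra+s_i\}$, with $s$ chosen to minimize $\E[\varphi(\bg)]-\la s,p\ra$. A minimizer exists because all $p_i>0$. The first-order condition says that the cells have measures $p_i$. The Hessian of $\varphi$ has the form~\eqref{eq:hessian}, with $b_i$ in place of $c_i$ and possibly with some facets absent. Therefore
\[
P=\int\tr(D^2\varphi)\,d\gamma=\E\la\bg,\nabla\varphi(\bg)\ra=W(b_{\bl}).\qedhere
\]
\end{proof}

\subsection{The cases of equality}

The perimeter inequality now shows that~\eqref{eq:tangent} is strict for $K\ne I$, and this is all we need.

\begin{lemma}\label{lem:equality}
Suppose that $f$ in Lemma~\ref{lem:level} takes values in $\{c_1,\dots,c_M\}$ and that equality holds. Then $f$ has the form~\eqref{eq:simplex} almost everywhere.
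\end{lemma}

\begin{proof}
Both inequalities in~\eqref{eq:chain} must be equalities. Apply~\eqref{eq:bubbles} to the cells of $\nabla\varphi_v$, with $b_i=K^{1/2}c_i$. By the AM--GM inequality and~\eqref{eq:L},
\[
W_K(m)\le\sum_{i<j}a_{ij}\,|K^{1/2}c_{ij}|\le\sum_{i<j}a_{ij}\,\frac{|K^{1/2}c_{ij}|^2+|c_{ij}|^2}{2|c_{ij}|}=\tfrac12\tr\bigl((K+I)L\bigr).
\]
The two ends are equal and every $a_{ij}$ is positive. So $\la c_{ij},Kc_{ij}\ra=|c_{ij}|^2$ for all $i<j$. A quadratic form is determined by its values on the edges of a full-dimensional simplex, so $CC^\top=K=I$.

Equality in the first inequality of~\eqref{eq:chain}, together with Lemma~\ref{lem:profile}, now gives
\[
\E\la C\bz+v,f(\bz)\ra=W(m)+\la v,m\ra=\E[h(C\bz+v)].
\]
Hence $f(\bz)$ is almost surely the vertex that maximizes $\la c_i,C\bz+v\ra$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Theorem~\ref{thm:bubbles}(c)]
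The inequality in Theorem~\ref{thm:main} is $R_f(\rho)\ge R_f(0)$, which is part of Theorem~\ref{thm:vector}.

For the cases of equality, let the $c_i$ be any affinely independent points. Suppose $f$ has the form~\eqref{eq:simplex}, so that $f(x)=\nabla\varphi_v(Cx)$. The pair $(C\bx,C\by)$ is $\rho$-correlated, and the law of $C\bx$ given $\by$ depends only on $C\by$. So $R_f$ is constant by Theorem~\ref{thm:vector}.

Conversely, suppose all $p_i>0$ and $R_f(\rho_0)=R_f(0)$ for some $\rho_0\in(0,1)$. By Lemma~\ref{lem:flow}, $D(\rho,y)=0$ for some $\rho\in(0,\rho_0)$ and some $y$. By Lemma~\ref{lem:equality}, $f_{\rho,y}$ has the form~\eqref{eq:simplex}. This form is preserved by translations and positive dilations of the input, so $f$ has it too.

Finally, by~\eqref{eq:sandwich2}, equality in~\eqref{eq:bubbles} forces $R_f$ to be constant. This gives Theorem~\ref{thm:bubbles}(c).
\end{proof}

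\begin{thebibliography}{MOO10}\small

\bibitem[AFP00]{AFP00} L.~Ambrosio, N.~Fusco, and D.~Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.

\bibitem[BL96]{BL96} D.~Bakry and M.~Ledoux. L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.} 123, 1996.

\bibitem[Bor85]{Bor85} C.~Borell. Geometric bounds on the Ornstein--Uhlenbeck velocity process. \emph{Z. Wahrsch. Verw. Gebiete} 70, 1985.

\bibitem[Bre91]{Bre91} Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44, 1991.

\bibitem[CGJ+26]{CGJ+26} Z.~Chen, A.~Gohari, A.~Javanmard, H.~Lin, V.~Mirrokni, C.~Nair, and D.~P. Woodruff. A proof of the most informative Boolean function conjecture. arXiv:2609.24931.

\bibitem[CK14]{CK14} T.~Courtade and G.~Kumar. Which Boolean functions maximize mutual information on noisy inputs? \emph{IEEE Trans. Inform. Theory} 60, 2014.

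\bibitem[CT14]{CT14} V.~Chandar and A.~Tchamkerten. Most informative quantization functions. Information Theory and Applications Workshop, 2014.

\bibitem[Dem12]{Dem12} J.-P. Demailly. \emph{Complex Analytic and Differential Geometry}. Online book, 2012.

\bibitem[Eld15]{Eld15} R.~Eldan. A two-sided estimate for the Gaussian noise stability deficit. \emph{Invent. Math.} 201, 2015.

\bibitem[Fer76]{Fer76} X.~Fernique. \'Evaluations de processus gaussiens compos\'es. In \emph{Probability in Banach Spaces}, Lecture Notes in Math. 526, 1976.

\bibitem[GL26]{GL26} Y.~Gou and C.~Long. The optimal three-point quantizer of the standard Gaussian. arXiv:2611.36858.

\bibitem[Gro90]{Gro90} M.~Gromov. Convex sets and K\"ahler manifolds. In \emph{Advances in Differential Geometry and Topology}, World Scientific, 1990.

\bibitem[Hei14]{Hei14} S.~Heilman. Euclidean partitions optimizing noise stability. \emph{Electron. J. Probab.} 19, 2014.

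\bibitem[HMN16]{HMN16} S.~Heilman, E.~Mossel, and J.~Neeman. Standard simplices and pluralities are not the most noise stable. \emph{Israel J. Math.} 213, 2016.

\bibitem[H\"or65]{Hor65} L.~H\"ormander. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. \emph{Acta Math.} 113, 1965.

\bibitem[HT21]{HT21} S.~Heilman and A.~Tarter. Three candidate plurality is stablest for small correlations. \emph{Forum Math. Sigma} 9, 2021.

\bibitem[IM12]{IM12} M.~Isaksson and E.~Mossel. Maximally stable Gaussian partitions with discrete applications. \emph{Israel J. Math.} 189, 2012.

\bibitem[KN09]{KN09} S.~Khot and A.~Naor. Approximate kernel clustering. \emph{Mathematika} 55, 2009.

\bibitem[KOW15]{KOW15} G.~Kindler, R.~O'Donnell, and D.~Witmer. Continuous analogues of the Most Informative Function problem. arXiv:1506.03167.

\bibitem[KS26]{KS26} D.~Kramer and M.~Saglam. On the most informative Boolean function under noise. arXiv:2611.05430.

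\bibitem[KT26]{KT26} V.~K. Ky and T.~Tran. Dictators are most informative. arXiv:2609.24184.

\bibitem[Lag11]{Lag11} A.~Lagerberg. $L^2$-estimates for the $d$-operator acting on super forms. Preprint, 2011.

\bibitem[LM94]{LM94} G.~Lawlor and F.~Morgan. Paired calibrations applied to soap films, immiscible fluids, and surfaces or networks minimizing other norms. \emph{Pacific J. Math.} 166, 1994.

\bibitem[Lu26]{Lu26} Z.~Lu. Symmetry breaking and phase transitions in Gaussian noise stability. arXiv:2612.31389.

\bibitem[MB26]{MB26} H.~Mahdavifar and A.~Beirami. The most informative bit and beyond: a proof of the Courtade--Kumar conjecture and multibit extensions. arXiv:2609.26444.

\bibitem[MN22]{MN22} E.~Milman and J.~Neeman. The Gaussian double-bubble and multi-bubble conjectures. \emph{Ann. of Math.} 195, 2022.

\bibitem[MOO10]{MOO10} E.~Mossel, R.~O'Donnell, and K.~Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171, 2010.

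\bibitem[Mul26]{Mul26} A.~Mulgund. Stochastic domination of Gaussian maxima: a resolution of the Weak Simplex Conjecture. arXiv:2607.14087.

\bibitem[Vil03]{Vil03} C.~Villani. \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.

\end{thebibliography}

\appendix

\section{The estimate for circulations}\label{app:hormander}

Here we prove Lemma~\ref{lem:hormander}. The method is H\"ormander's~\cite{Hor65}, and inequality~\eqref{eq:bochner} below is a real form of the Bochner--Kodaira--Nakano inequality~\cite[Chapters VII--VIII]{Dem12}. Hessians of convex functions were used as K\"ahler metrics by Gromov~\cite{Gro90}, and real versions of the $L^2$ estimates appear in~\cite{Lag11}. We give the computation directly. Repeated indices are summed from $1$ to $k$.

\begin{proof}[Proof of Lemma~\ref{lem:hormander}]
\emph{Step 1: Smoothing.} Let $\varphi$ be the sum of $\epsilon|x|^2/2$ and a mollification of $\varphi_v$ at scale $\epsilon$. As $\epsilon\to0$, each of the three integrals in the lemma, computed with $D^2\varphi$, tends to its value for $\varphi_v$. For the two that involve $\xi$, this holds because $\xi$ is smooth and compactly supported. For the third, write it as $\int\la A^2x,\nabla\varphi\ra\,d\gamma$ and use dominated convergence.

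So we may assume that $S=D^2\varphi$ with $\varphi$ smooth. Since $\varphi_v$ is convex and Lipschitz, $S$ is then bounded above and below by positive multiples of $I$.

\medskip\noindent
\emph{Step 2: Forms.} Measure differential forms pointwise in the Riemannian metric $S$, and integrate against $\gamma$. Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the resulting inner product and norm. Let $d$ be the exterior derivative on its maximal domain, and let $d^*$ be its Hilbert space adjoint.

Every $2$-form can be written uniquely as
\[
\alpha=\tfrac12\,\Omega_{ij}\,d(\partial_i\varphi)\wedge d(\partial_j\varphi)
\]
with $\Omega$ antisymmetric. The coefficient matrix of $\alpha$ is then $S\Omega S$. For a $1$-form $a=a_j\,dx_j$, the pointwise inner product of $\alpha$ with $da$ is $\Omega_{ij}\partial_ia_j$. So if $\Omega$ is smooth and compactly supported and $\xi_j=\delta_i\Omega_{ij}$, then
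\begin{equation}\label{eq:adjoint}
(\alpha,da)=\int\xi_ja_j\,d\gamma,\qquad d^*\alpha=(S\xi)_j\,dx_j,\qquad\|d^*\alpha\|^2=\int\la\xi,S\xi\ra\,d\gamma.
\end{equation}

\medskip\noindent
\emph{Step 3: The Bochner inequality.} We claim that
\begin{equation}\label{eq:bochner}
\int\tr(\Omega S\Omega^\top)\,d\gamma\le\|d^*\alpha\|^2+\|d\alpha\|^2.
\end{equation}
First let $\Omega$ be smooth and compactly supported. The third derivatives of $\varphi$ are symmetric and $\Omega$ is antisymmetric, so
\[
\Omega_{ij}\,\partial_iS_{js}=0,\qquad(\partial_rS_{js})(\partial_i\Omega_{rs})=0.
\]
Also $\partial_i\delta_r=\delta_r\partial_i+\mathbf 1_{i=r}$. Integrating by parts twice,
\begin{align*}
\|d^*\alpha\|^2&=\int S_{js}\,(\delta_i\Omega_{ij})(\delta_r\Omega_{rs})\,d\gamma
=\int\Omega_{ij}S_{js}\,\partial_i\delta_r\Omega_{rs}\,d\gamma\\
&=\int\Omega_{ij}S_{js}\Omega_{is}\,d\gamma+\int S_{js}\,(\partial_r\Omega_{ij})(\partial_i\Omega_{rs})\,d\gamma.
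\end{align*}
The first term is the left side of~\eqref{eq:bochner}.

For the second, consider the covariant tensor $T_{rab}=S_{ai}S_{bj}\,\partial_r\Omega_{ij}$, which is antisymmetric in $a,b$. Since $d\alpha=\frac12\,d\Omega_{ij}\wedge d(\partial_i\varphi)\wedge d(\partial_j\varphi)$, we have
\[
(d\alpha)_{rab}=T_{rab}+T_{abr}+T_{bra}.
\]
At a given point, express $T$ in an $S$-orthonormal basis. The second integrand becomes $T_{rab}T_{arb}$, while
\[
|d\alpha|^2=\tfrac16\sum_{r,a,b}(T_{rab}+T_{abr}+T_{bra})^2=\tfrac12\,T_{rab}T_{rab}-T_{rab}T_{arb}.
\]
So the second integrand is at least $-|d\alpha|^2$. This proves~\eqref{eq:bochner} for smooth, compactly supported forms.

Such forms are dense in $\mathrm{Dom}(d)\cap\mathrm{Dom}(d^*)$ for the norm $\|\alpha\|+\|d\alpha\|+\|d^*\alpha\|$, by the usual argument (see~\cite[Chapter~VIII, \S3]{Dem12}). One first multiplies by a cutoff $\chi(x/R)$, whose commutators with $d$ and $d^*$ have norm $O(1/R)$ because $S$ is comparable to $I$. One then mollifies and applies Friedrichs' lemma. Hence~\eqref{eq:bochner} holds on all of $\mathrm{Dom}(d)\cap\mathrm{Dom}(d^*)$.

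\medskip\noindent
\emph{Step 4: Projecting onto closed forms.} Let $\Omega$ and $\alpha$ correspond to the given circulation $\xi$. Let $\alpha'$ be the orthogonal projection of $\alpha$ onto the closed subspace $\ker d$ of $2$-forms, and let $\Omega'$ be its antisymmetric field. The range of $d$ on $1$-forms lies in this subspace. So $\alpha-\alpha'$ is orthogonal to that range, which means that $d^*(\alpha-\alpha')=0$. Therefore $d\alpha'=0$ and $d^*\alpha'=d^*\alpha$. By~\eqref{eq:bochner} and~\eqref{eq:adjoint},
\begin{equation}\label{eq:projected}
\int\tr(\Omega'S\Omega'^\top)\,d\gamma\le\int\la\xi,S\xi\ra\,d\gamma.
\end{equation}

Now take $a=(SAx)_j\,dx_j=(Ax)_j\,d(\partial_j\varphi)$. Then $da=(AS)_{ij}\,dx_i\wedge dx_j$. Both forms are square-integrable, and $da$ is closed. So
\[
\int\la\xi,SAx\ra\,d\gamma=(\alpha,da)=(\alpha',da)=\int\tr(\Omega'^\top AS)\,d\gamma.
\]
The last integrand is the Hilbert--Schmidt inner product of $\Omega'S^{1/2}$ and $AS^{1/2}$. Cauchy--Schwarz and~\eqref{eq:projected} complete the proof.
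\end{proof}

\section{From Gaussian space to the discrete cube}\label{app:cube}

Identify $[M]$ with the vertices of the regular simplex $\Delta\subset\R^k$. Let $Q:\R^n\to\R^k$ be the multilinear expansion of $f$, and let $T_r$ be the noise operator on the cube. Then $W(f(\bx)\mid\by)=\E[W(T_\rho f)]$.

We use the invariance principle of~\cite{MOO10}, in the vector-valued form of~\cite{IM12}. For fixed $r\in[0,1)$ and a fixed Lipschitz $\Theta:\R^k\to\R$, it gives
\[
\E_{\{\pm1\}^n}[\Theta(T_rf)]=\E_\gamma[\Theta(U_rQ)]+o(1).
\]
Here $o(1)$ tends to $0$ with the influence bound $\tau$, uniformly in $n$ and $f$. By uniform approximation, the same holds for bounded, uniformly continuous $\Theta$.

\begin{proof}[Proof of Corollary~\ref{cor:cube}]
Fix $r\in(\rho,1)$. Let $\pi$ be the nearest-point projection onto $\Delta$, and put $f'=\pi\circ U_rQ$. Taking $\Theta$ to be the distance to $\Delta$ gives $\E|f'-U_rQ|=o(1)$. Hence $\E[f']=\E[f]+o(1)$ and $\E|U_{\rho/r}f'-U_\rho Q|=o(1)$.

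Now apply the invariance principle at noise rate $\rho$, with $\Theta=W\circ\pi$. We get
\[
\E[W(T_\rho f)]=\E[W(U_{\rho/r}f')]+o(1)\ \ge\ \sqrt{1-\rho^2/r^2}\;W(p)-o(1).
\]
The inequality is Lemma~\ref{lem:flow} for $f'$, extended by continuity if $\E[f']$ lies on the boundary of $\Delta$. Choose $r$ close enough to $1$, and then $\tau$ small enough.
\end{proof}

\end{document}
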